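# The Evidential Trail Rule: An Elementary Proof for Binary Networks with Coherent Signs

Claude

*Autonomous unpublished manuscript*

## Abstract

Druzdzel and Henrion [1993a] stated that the influence of one node on another in a qualitative probabilistic network is the sign sum over the evidential trails between them. Carter [2022] showed that this fails for multi-valued variables, so no proof at full strength exists. We give an elementary proof of a corrected statement for networks with positive probability tables, allowing loops, earlier observations and intercausal links. There are three restrictions. The evidence node is binary, or no trail points into it. Trail nodes with observed descendants are binary. The intercausal signs satisfy a coherence condition. Examples show that neither of the first two restrictions can be dropped. Coherence is automatic if there are no earlier observations or only one trail, and we do not know whether it is needed in general.

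## Introduction

A qualitative probabilistic network (QPN) records only the directions of probabilistic effects [Wellman, 1990]. Inference is sound if its conclusions hold for every choice of numbers that respects those directions. The usual method rests on Theorem 4 of Druzdzel and Henrion [1993a], which we call the *trail rule*: to find the influence of an evidence node $e$ on a node $n$, multiply the signs along each evidential trail from $e$ to $n$ and add the results.

The published proof is an outline, and it relies on the symmetry of influences. Carter [2022] showed that symmetry fails for multi-valued variables and that sign propagation then gives wrong answers. His objection does not apply to binary networks, the setting of Renooij [1996]. Among rigorous results, the closest are Wellman's propagation along directed paths and the covariance rules of VanderWeele and Robins [2009; 2010]. Their basic rule has no earlier observations, and it constrains all pairs of directed paths from a common cause, including overlapping pairs that do not form a trail. They also treat conditioning on a common effect with a known sufficient-cause structure. We know of no complete proof of the trail rule for general networks with loops and earlier observations, even in the binary case.

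This paper proves the rule for positive tables under the three restrictions listed in the abstract. The result falls short of the printed theorem in two ways. The restrictions to binary variables are forced by counterexamples. Positivity and coherence are assumptions of our proof, so the unrestricted binary rule is neither proved nor refuted here.

The proof never computes the contribution of an individual trail. It reorders values so that all relevant signs are positive, and then shows that each relevant variable increases stochastically with its predecessors. The ingredients are classical. The reordering follows Harary's [1953] theory of balance. Preservation of log-supermodularity under summation goes back to the theory of Fortuin, Kasteleyn and Ginibre [1971] and Karlin and Rinott [1980]. Splitting a variable into copies recalls Weitz [2006]. The final induction is the standard one for associated variables [Esary *et al.*, 1967; Barlow and Proschan, 1975]. We prove what we need from these sources, and quote only Menger's theorem and the soundness of $d$-separation.

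Throughout, variables have finitely many ordered values, binary variables have values $0<1$, and all table entries are positive. "Increasing" and "decreasing" are meant weakly. The set of nodes observed earlier is $L$, their observed values are $\ell$, and $e,n$ are distinct nodes outside $L$.

## Qualitative Probabilistic Networks

A QPN is a directed acyclic graph whose signs constrain the tables of a Bayesian network on that graph.

**Definition 1 (influence).** *An arc $a\to c$ has sign $+$ if $\Pr(c\ge c_0\mid a,x)$ is increasing in $a$ for every $c_0$ and all values $x$ of the other parents of $c$. We write $S^+(e,n)$ if $\Pr(n\ge n_0\mid e,\ell)$ is increasing in $e$ for every $n_0$. The signs $-$ and $0$ have "decreasing" and "constant" in place of "increasing". The sign $?$ asserts nothing.*

We delete arcs of sign $0$. We also delete arcs leaving observed nodes, after substituting the observed values in the children's tables. Neither change affects the distribution given $\ell$. Let $A$ consist of $L$ and all ancestors of $L$. The sign of a directed path is the product of the signs of its arcs.

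**Lemma 1 (forward propagation).** *Draw a set $B$ of nodes from their tables, holding all other nodes fixed, and let $u\notin B$. The draws for different values of $u$ can be coupled so that each $v\in B$ is increasing (decreasing) in $u$ whenever all directed paths from $u$ to $v$ through $B$ are positive (negative).*

**Proof:** Generate each node of $B$ by applying its conditional quantile function to its own uniform random number. The node is then monotone in each parent, as the sign of the arc prescribes. Induct along a topological order. □

## Qualitative Intercausal Reasoning

Let $a,b$ be parents of $t$, and let $x$ denote its other parents. The following is the source's matrix definition of product synergy, with the quadratic form written out.

**Definition 2 (synergies).** *Fix a value $t_0$ of $t$. For weights $w(x)\ge0$ put $N(a,b)=\sum_x w(x)\Pr(t_0\mid a,b,x)$. The* product synergy *of $a,b$ at $t_0$ is positive if*
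$$N(a_1,b_1)N(a_2,b_2)\ge N(a_1,b_2)N(a_2,b_1)$$
*for all $w$, all $a_1>a_2$ and all $b_1>b_2$. It is negative if the reverse inequality always holds. It is zero if $\Pr(t_0\mid a,b,x)$ factors as $\alpha(a)\beta(b,x)$, or likewise with $a,b$ exchanged. The* additive synergy *at $t_0$ is the sign common to all the differences*
$$N(a_1,b_1)+N(a_2,b_2)-N(a_1,b_2)-N(a_2,b_1).$$

An unobserved binary node $t\in A$ has a *favoured* value $t^*$ if, along every directed path from $t$ to an observed node, the signs say that moving $t$ to $t^*$ makes the observed value more probable. Here the last arc is signed by its effect on the probability of that value. Write $t^\circ$ for the other value, $\ell_t$ for the observations on descendants of $t$, and $z$ for values of all its non-descendants. Then
$$\Pr(\ell_t\mid t^*,z)\ \ge\ \Pr(\ell_t\mid t^\circ,z).\tag{1}$$
Indeed, each side is an expected product of table entries of observed nodes, and in the coupling of Lemma 1 every factor is at least as large at $t^*$.

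**Definition 3 (intercausal link).** *Two parents $a,b$ of $t\in A$ are joined by an* intercausal link *at $t$. If $t$ is observed, its sign is the product synergy at the observed value. If $t$ is unobserved and binary, its sign is $\delta$ when $t$ has a favoured value at which both synergies have sign $\delta$. Otherwise its sign is $?$.*

The rule for unobserved $t$ and the next lemma follow Druzdzel and Henrion [1993b], who treat one observed child of $t$.

**Lemma 2 (intercausal reasoning).** *Let the link at $t$ between binary $a,b$ be positive. Let $w(t,x)\ge0$ vanish off the observed value if $t$ is observed, and satisfy $w(t^*,x)\ge w(t^\circ,x)$ otherwise. Then the $2\times2$ matrix $M(a,b)=\sum_{t,x}w(t,x)\Pr(t\mid a,b,x)$ has nonnegative determinant.*

**Proof:** For observed $t$ this is the definition. Otherwise $M(a,b)=c+N(a,b)$, where $c=\sum_xw(t^\circ,x)$ and $N$ is formed at $t^*$ with weights $w(t^*,x)-w(t^\circ,x)$. Hence
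$$\det M=\det N+c\,[N(1,1)+N(0,0)-N(1,0)-N(0,1)]\ge0.\qquad\square$$

Links of sign $0$ can be removed. If $t$ is observed, the factorization $\alpha(a)\beta(b,x)$ lets us replace it by two observed nodes, one with parent $a$ and one with the other parents. If $t$ is unobserved, zero additive synergy also forces $\alpha$ to be constant or $\beta$ to be independent of $b$, so an arc can be deleted. These changes preserve the distribution given $\ell$ and the validity of all remaining signs, and they create no new trail from $e$ to $n$. From now on the network is *reduced*: all these changes have been made, and $A$ refers to the result.

## Qualitative Belief Propagation

**Definition 4 (evidential trail).** *An* evidential trail *is a path from $e$ to $n$ in the underlying undirected graph that repeats no node and has all its head-to-head nodes in $A$. Its sign is the product of the signs of the intercausal links at its head-to-head nodes and the signs of its remaining arcs.*

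In a reduced network the sign sum is $+$ if all evidential trails are positive, $-$ if all are negative, $0$ if there are none, and $?$ otherwise. The printed theorem says that $S^\delta(e,n)$ holds when the sign sum is $\delta$.

**Two counterexamples.** Take positive arcs $a\to m$, $m\to b$ and $m\to c$. Let $a$ be uniform on $\{0,1\}$, let $b,c$ be binary, and use these tables.

| | $m=0$ | $m=1$ | $m=2$ |
|---|---|---|---|
| $\Pr(m\mid a=0)$ | 0.4 | 0.5 | 0.1 |
| $\Pr(m\mid a=1)$ | 0.3 | 0.1 | 0.6 |
| $\Pr(b=1\mid m)$ | 0.1 | 0.9 | 0.9 |
| $\Pr(c=1\mid m)$ | 0.1 | 0.1 | 0.9 |

1. With nothing observed, the only trail from $m$ to $a$ is positive. Yet $\Pr(a=1\mid m)$ falls from $3/7$ at $m=0$ to $1/6$ at $m=1$. This is the failure found by Carter.
2. With $c=0$ observed, the only trail from $a$ to $b$ is positive. Yet $\Pr(b=1\mid a,c=0)$ falls from $45/82$ at $a=0$ to $27/70$ at $a=1$. So the rule can fail even when both ends are binary and every arc of the trail points forward.

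To state the corrected rule, call an arc *used* if it lies on an evidential trail. A *sink* is an interior node of an evidential trail with no used outgoing arc. Every sink lies in $A$, and every observed node on an evidential trail is a sink.

**Definition 5 (coherence).** *The signs are* coherent *if the used arcs can be labelled by signs so that*

- *the label of an arc is its own sign, unless the arc enters a sink; and*
- *whenever two used arcs $a\to t$ and $b\to t$ enter a node $t\in A$, the product of their labels is the sign of the link between $a$ and $b$ at $t$.*

The sign of an evidential trail is then the product of the labels of its arcs. Coherence is automatic if $L$ is empty. It is also automatic if every node of $A$ entered by two used arcs is an interior node that meets no third used arc: give one of the two arcs the sign of the link, and the other $+$. This covers every query with a single evidential trail.

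**Theorem 1 (evidential trails).** *In a reduced network with positive tables, suppose that the signs are coherent and that every unobserved node of $A$ on an evidential trail is binary. If all evidential trails are positive, then*
$$\Pr(e\ge e_0,\ n\ge n_0\mid\ell)\ \ge\ \Pr(e\ge e_0\mid\ell)\,\Pr(n\ge n_0\mid\ell)\tag{2}$$
*for all $e_0,n_0$. If in addition $e$ is binary, or no used arc enters $e$, then $S^+(e,n)$ holds. If all evidential trails are negative, the same statements hold with (2) reversed and $S^-$ in place of $S^+$.*

**Proof:** If there is no evidential trail, $e$ and $n$ are $d$-separated and hence independent given $\ell$ [Pearl, 1988]. Reversing the order of $n$ turns the negative case into the positive one. So assume that there is an evidential trail and that all are positive.

*Step 1: Divide the network into cells.* Form a directed graph $H$ by adding to the network the reverse of every arc inside $A$. A *route* is a directed path in $H$ without repeated nodes. An *exit* of $v$ is a route from $v$ to $e$ or $n$. Once outside $A$, a route stays outside and follows the original arcs.

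Discard the nodes without exits. Those outside $A$ sum out to $1$. Those in $A$ form whole components of $A$ with no retained child, and contribute a constant factor.

Call $v$ *central* if no other node lies on all its exits. The nodes $e,n$ are central. By Menger's theorem [1927], if no single node other than $v\notin\{e,n\}$ meets all directed paths from $v$ to $\{e,n\}$, then there are paths from $v$ to $e$ and to $n$ that share only $v$. In $H$ their union is an evidential trail. So every central node lies on an evidential trail.

If $x$ is not central, follow one exit of $x$ and let $v$ be the last node on it that lies on all exits of $x$. This choice makes $v$ central. Every route from $x$ to a central node $u\ne v$ passes through $v$, since otherwise an exit of $u$ avoiding $v$ would give an exit of $x$ avoiding $v$. Put $x$ in the *cell* of $v$, along with $v$ itself. The cells partition the nodes, and

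$$\text{every arc of }H\text{ leaving a noncentral node stays in its cell.}\tag{3}$$

*Step 2: Make the signs positive.* Let $u$ be central and let $T$ be an evidential trail through $u$. For $y$ on $T$, let $\sigma(y)$ be the product of the labels from $e$ to $y$. Thus $\sigma(e)=\sigma(n)=+$.

Let $Q$ be a route from $y$ to $z$ that meets $T$ exactly in its two ends. Substitute $Q$ for the segment of $T$ between $y$ and $z$. The result is again an evidential trail. To see this, note that only $z$ could become head-to-head outside $A$. If it did, the removed segment would start with an arc out of $z$, and so would be a directed path from $z$ to $y$ outside $A$. Then $Q$ would close a directed cycle in the network, which is impossible.

Both trails are positive, so the arcs of $Q$ are used and their labels multiply to $\sigma(y)\sigma(z)$. Now cut any exit of $u$ at its visits to $T$. It follows that its arcs are used and that its labels multiply to $\sigma(u)$. Call this common value $s(u)$. We have $s(e)=s(n)=+$.

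Let $R$ be a route from $u$ to another central node $v$, with no central node in between. Append an exit of $v$ that avoids $u$. That exit also avoids the interior of $R$, from which it would have to return to $v$. So we obtain an exit of $u$, and therefore

$$\text{the arcs of }R\text{ are used, and their labels multiply to }s(u)s(v).\tag{4}$$

Reverse the order of the values of every unobserved central node with $s=-$. By (4) and coherence, we now have:

- If $v\notin A$ is central, every directed path from another central node to $v$ through the cell of $v$ is positive.
- If $t\in A$ is central, its central parents are binary and all links between them at $t$ are positive. Unless $t$ is a sink, the arcs from these parents to $t$ are positive too.

*Step 3: Sum over each cell.* Let $f_v$ be the product of the tables in the cell of $v$, with observed values substituted, summed over the unobserved noncentral nodes. By (3), the distribution of the unobserved central nodes given $\ell$ is proportional to $\prod_vf_v$. The factor $f_v$ depends only on $v$ and its *inputs*, the other central nodes with a child in the cell. By (4), no sink is an input.

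Suppose $v\notin A$. By (3), the nodes of $A$ in its cell have all their parents in the cell, so their tables involve neither $v$ nor its inputs. The remaining nodes of the cell, and the inputs, are $v$ or ancestors of $v$. Thus, up to a constant, $f_v$ is a conditional distribution of $v$ given its inputs. It is a mixture of forward draws, with weights independent of the inputs. By Lemma 1 and Step 2, it is stochastically increasing in the inputs.

Suppose $t\in A$. Its cell lies in $A$, and by (3) its inputs are exactly its central parents $y$. Writing $x$ for its other parents, we have
$$f_t(t,y)=\sum_xw(t,x)\Pr(t\mid y,x),$$
where $w$ collects the other tables of the cell. If $t$ is not a sink, Step 2 shows that $f_t(1,y)$ is increasing in $y$ and $f_t(0,y)$ is decreasing.

*Step 4: Sum over the central nodes in $A$.* List them in topological order as $t_1,\dots,t_k$, and put
$$W_k=1,\qquad W_{i-1}=\sum_{t_i}f_{t_i}W_i .$$
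For an observed node, the sum has only the observed value. Each $W_i$ is a positive function of the binary non-sinks among $t_1,\dots,t_i$. We show by downward induction that $W_i$ is *log-supermodular*: as a $2\times2$ matrix in any two variables, with the others fixed, it has nonnegative determinant. Equivalently, the mixed differences of $\log W_i$ are nonnegative.

Write $t=t_i$ and $W=W_i$. Give $f_t$ its own copy $y'$ of the earlier variables $y$, and set
$$G(y,y')=\sum_tf_t(t,y')\,W(t,y),\qquad\text{so that }W_{i-1}(y)=G(y,y).$$
Change the two copies of a variable one at a time. A mixed difference of $\log W_{i-1}$ in $a,b$ then becomes a sum of four mixed differences of $\log G$, in the pairs $(a',b')$, $(a',b)$, $(a,b')$ and $(a,b)$. We check that each is nonnegative.

For $(a',b')$ the difference is zero unless $a,b$ are both parents of $t$. If they are, apply Lemma 2 with weights $w(t,x)W(t,y)$, holding the other central parents fixed. For unobserved $t$, these weights contain the table of every descendant of $t$ in $A$, with the unobserved descendants summed out. No other table in them involves $t$ or a descendant of $t$. So (1) gives the inequality that the lemma requires.

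If $t$ is a sink, then $W$ does not involve $t$. Hence $G$ is $W(y)$ times a function of $y'$, and the other three pairs are immediate. Suppose that $t$ is not a sink.

For $(a',b)$, the matrix $G$ is the product of the $2\times2$ matrices $f_t$, indexed by $(a',t)$, and $W$, indexed by $(t,b)$. Both have nonnegative determinant, by Step 3 and by induction. The pair $(a,b')$ is the same.

For $(a,b)$, the ratio $G|_{a=1}/G|_{a=0}$ is the average over $t$ of $W|_{a=1}/W|_{a=0}$, with weights proportional to $f_t\,W|_{a=0}$. By induction, the quantity being averaged increases with $t$ and with $b$, and raising $b$ moves weight towards $t=1$. So the average increases with $b$.

*Step 5: Conclude.* List the central non-sinks as $v_1,\dots,v_r$, in topological order with those in $A$ first. Condition on $\ell$ and on the predecessors of a node in this list. A node $v\notin A$ has conditional distribution proportional to $f_v$. A node $t_i\in A$ has conditional odds
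$$\frac{f_{t_i}(1,y)}{f_{t_i}(0,y)}\cdot\frac{W_i(1,y)}{W_i(0,y)}.$$
By Steps 3 and 4, every $v_j$ is therefore stochastically increasing in its predecessors.

Let $\varphi,\psi$ be increasing functions of $v_1,\dots,v_r$, and write $y=(v_1,\dots,v_{r-1})$. Given $\ell$,
$$\operatorname{Cov}(\varphi,\psi)=\mathrm E\operatorname{Cov}(\varphi,\psi\mid y)+\operatorname{Cov}\big(\mathrm E[\varphi\mid y],\mathrm E[\psi\mid y]\big).$$
The first term is nonnegative, because two increasing functions of the single variable $v_r$ have nonnegative covariance. Both conditional expectations increase with $y$, so the second term is nonnegative by induction on $r$. Taking the indicators of $e\ge e_0$ and $n\ge n_0$ gives (2).

For binary $e$, (2) is the statement $S^+(e,n)$. If $e$ is not binary, then $e\notin A$. If also no used arc enters $e$, then $e$ has no inputs by (4), and it can be put first in the list. Averaging the indicator of $n\ge n_0$ over $v_r,\dots,v_2$ in turn leaves an increasing function of $e$. This is $S^+(e,n)$. □

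As an example, take a binary network with arcs $e\to c\leftarrow n$, $\ e\to m\leftarrow x$, $\ x\to n$ and $m\to d$, all positive. Let $c$ and $m$ be leaky noisy-OR gates, and observe $c=d=1$. The two evidential trails are $e\to c\leftarrow n$ and $e\to m\leftarrow x\to n$. Both are negative, one by direct and one by indirect explaining away. Each head-to-head node meets only two used arcs, so the signs are coherent and $S^-(e,n)$ holds.

## Conclusions and Applications

For positive tables and no earlier observations, Theorem 1 gives the trail rule on every graph when the evidence node is binary. All other nodes may be multi-valued. If the evidence node is multi-valued too, (2) still shows that observing its highest value moves $n$ in the predicted direction, and observing its lowest value moves $n$ the opposite way. With earlier observations, the rule holds for all binary networks with positive tables and coherent signs. The two counterexamples have coherent signs, and each violates just one of the restrictions to binary variables.

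Coherence does exclude natural cases. One is an observed noisy-OR gate entered by three used arcs, since three negative links cannot be the pairwise products of three labels. Another is a noisy-OR gate with evidence favouring its presence that has two used incoming arcs and a used outgoing arc. For such queries Theorem 1 justifies no sign, and we leave open whether the trail rule holds for all of them when every variable is binary.
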